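\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\step}[2]{\medskip\noindent\textbf{\underline{Step #1}} (\textit{#2}).}

\title{Acceleration Without Error Accumulation\\ for Co-Hypomonotone Generalized Equations}
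\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized equations $0\in Gx+Tx$, where $G$ is $L$-Lipschitz continuous, $G+T$ is $\rho$-co-hypomonotone, and the $k$-th evaluation of $G$ has an arbitrary, possibly biased, error of root-mean-square size $\delta_k$. For small $\rho L$ and $\sum_k k^2\delta_k^2<\infty$, Tran-Dinh and Nguyen-Trung proved $O(1/k^2)$ and $o(1/k^2)$ rates for the squared residual and almost sure convergence of the iterates. We construct a method whose expected squared residual is at most $O(1/k^2)$ plus a constant times the \emph{average} of the recent $\delta_i^2$, with no logarithmic factor. The same conclusions then follow from $\sum_k k\delta_k^2<\infty$, and they hold for all $\rho L<1$ when $T$ is maximally monotone. For nonincreasing tolerances, our conditions for the residual rates in expectation are also necessary. In particular, under errors bounded by $\delta\le LR$, where $R$ is the initial distance to a solution, the optimal residual after $k$ evaluations is $\Theta(LR/k+\delta)$. The method is an unbalanced recursion on the resolvent identity, arranged so that the errors form a martingale across scales.
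\end{abstract}

\section{Introduction.}\label{sec:intro}
This paper determines how much evaluation error an accelerated method can tolerate when it solves the \textbf{generalized equation}
\begin{equation}\label{GE}
\text{find } x^\star\in\R^p \text{ such that } 0\in\Phi x^\star:=Gx^\star+Tx^\star. \tag{GE}
\end{equation}
Here $G:\R^p\to\R^p$ can only be evaluated approximately, and $T:\R^p\rightrightarrows\R^p$ is accessed through its resolvent $J_{\eta T}:=(I+\eta T)^{-1}$. We suppose that the solution set $\zer\Phi$ is nonempty. Accuracy is measured by the residual $\norm{Gx+v}$ of a pair $(x,v)$ with $v\in Tx$.

\paragraph{1.1. Problem class and assumptions.}
We use three assumptions.

\begin{assumption}[Lipschitz continuity and co-hypomonotonicity]\label{A1}
$G$ is $L$-Lipschitz continuous with $L>0$. For some $\rho\ge0$ and all $(x,w),(x',w')\in\gra\Phi$,
\[
\ip{w-w',x-x'}\ge-\rho\norm{w-w'}^2 .
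\]
\end{assumption}

\begin{assumption}[Resolvent]\label{A2}
For some $\eta>\rho$ and $L_T\ge1$, the mapping $J_{\eta T}$ is defined on $\R^p$, single-valued and $L_T$-Lipschitz continuous, and $\chi:=\eta LL_T<1$.
\end{assumption}

Assumption~\ref{A2} holds whenever $T$ is maximally monotone and $\rho L<1$. It also holds in the setting of \cite[Theorem~1]{TN}, where $T$ need not be monotone. Both facts are checked in Subsection~\ref{sub:examples}.

\begin{assumption}[Inexact oracle]\label{A3}
The $k$-th oracle call, $k\ge1$, made at a point $x$, returns $\Gt x=Gx+e^k$, where $\delta_k^2:=\E\norm{e^k}^2<\infty$.
\end{assumption}

The errors may be biased, correlated, or chosen by an adversary who sees the whole past. The method is not given the numbers $\delta_k$.

\paragraph{1.2. Motivation and challenges.}
The main theorem of Tran-Dinh and Nguyen-Trung \cite[Theorem~1]{TN} concerns an accelerated past-extragradient scheme with general, possibly biased, estimators. It needs a small value of $\rho L$, in particular $\rho L<1/19$. For prescribed tolerances $\delta_k$ it gives
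\begin{equation}\label{eq:old}
\E\norm{Gx^k+v^k}^2\le\frac{C}{k^2}\Big(\mathcal R_0^2+\sum_{i\le k}i^2\delta_i^2\Big),
\end{equation}
where $\mathcal R_0$ depends on the initial point. Its error condition also allows a recursive term and a term proportional to a step length. Even with these terms, the hypotheses behind the $o(1/k^2)$ and almost sure results of \cite{TN} imply $\sum_kk^2\,\E\norm{e^k}^2<\infty$, as Step~3 of the proof there shows.

The bound \eqref{eq:old} accumulates errors. For $\delta_i\equiv\delta$ it is of order $\mathcal R_0^2/k^2+k\delta^2$, so the best residual it certifies is of order $\delta^{2/3}$. For $\delta_k=k^{-a}$ it gives the accelerated rate only when $a>3/2$. For function values in convex minimization, accumulation is unavoidable in the oracle model of \cite{DGN}, and one might expect the same here.

\paragraph{1.3. Our goal and approach.}
We ask: \emph{can a method keep the exact $O(1/k^2)$ rate while paying only a constant multiple of the squared error?}

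A standard way to reduce the residual is to solve a chain of regularized problems at about $\log k$ scales. A persistent error can then be charged once at every scale. We replace the chain by a tree, in which each node returns a convex combination of the outputs of its children. The loss at a node is controlled by the \emph{variance} of the errors among its children, and these variances telescope. To keep the cost linear in $k$, we give almost all of a node's budget to one child and cut off the branches that run out of budget.

\paragraph{1.4. Our contributions.}
\begin{itemize}
\item[(a)] We replace the error term of \eqref{eq:old} by $k^{-1}\sum_{k/C\le i\le k}\delta_i^2$ (Theorem~\ref{th:main}). The accelerated rate therefore survives errors $\delta_k=O(1/k)$.
\item[(b)] Under $\sum_kk\delta_k^2<\infty$, we obtain weighted summability of the residuals, $o(1/k^2)$ rates in expectation and almost surely, and almost sure convergence of the iterates.
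\item[(c)] We show that the error conditions for the rates and for summability in expectation cannot be weakened by any method (Theorem~\ref{th:lower}). For bounded errors, this identifies the minimax residual up to a constant factor (Corollary~\ref{co:sharp}).
\end{itemize}

\paragraph{1.5. Related work and comparison.}
Table~\ref{tab} lists the closest residual bounds.

\begin{table}[ht]
\centering\small
\caption{Accelerated methods under arbitrary errors. The fourth column gives the $a$ for which $\delta_k=k^{-a}$ preserves $O(1/k^2)$. The last gives the order of the certified residual for $\delta_k\equiv\delta$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
Paper & Assumptions & Error term & Tolerance & Residual\\ \hline
\cite{LXTZ} & co-coercive & $k^{-2}\sum_{i\le k}i^2\delta_i^2$ & $a>3/2$ & $\delta^{2/3}$\\ \hline
\cite{TN} & co-hypomonotone, small $\rho L$ & $k^{-2}\sum_{i\le k}i^2\delta_i^2$ & $a>3/2$ & $\delta^{2/3}$\\ \hline
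This paper & Assumptions \ref{A1} and \ref{A2} & $k^{-1}\sum_{k/C\le i\le k}\delta_i^2$ & $a\ge1$ (optimal) & $\delta$ (optimal)\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{(a) Inexact accelerated methods.}
Inexact Halpern iterations are analyzed in \cite{Dia,LXTZ}. Alacaoglu, Kim and Wright \cite{AKW} reach the range $\rho L<1$ by approximating the resolvent of $\Phi$ in an inner loop, and we use the same reduction. Yang et al.\ \cite{YLHLT} show that a weighted summability condition is sharp for a reflected Halpern-type proximal scheme. That result concerns one scheme, whereas Theorem~\ref{th:lower} concerns all methods.

\smallskip\noindent\textbf{(b) Recursive regularization.}
Chains of regularized problems go back to Allen-Zhu \cite{AZ}. They are applied to monotone problems with unbiased noise in \cite{CL,JLZ}; see also \cite{LK}. These works attain $\widetilde O(\epsilon^{-2})$ sample complexity for residual $\epsilon$. The residual estimate for such a chain has one term per stage, so a direct adaptation to persistent bias loses a logarithmic factor.

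\smallskip\noindent\textbf{(c) Other error models.}
Inexact oracles are treated for the gap function in \cite{SGDAT}. Errors proportional to $\norm{Gx}$ are treated under strong monotonicity-type conditions in \cite{Vasin}.

\smallskip\noindent\textbf{(d) Tools from earlier work.}
Our measure \eqref{eq:q} of the quality of an approximate resolvent is the hybrid proximal extragradient error of Solodov and Svaiter \cite{SS,MS}. Averaging points of a monotone graph while tracking their covariance is the transportation formula of \cite{BSS}. The resolvent identity, and the gambler's-ruin argument in Lemma~\ref{le:shape}, are classical. To our knowledge, the unbalanced tree and Lemmas~\ref{le:node} and \ref{le:tree} are new.

\paragraph{1.6. Paper organization.}
Section~\ref{sec:back} collects background. Section~\ref{sec:method} presents the method and its guarantees, and Section~\ref{sec:lower} proves their optimality. Section~\ref{sec:proof} proves the main theorem from four lemmas, whose proofs are in the appendix.

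\section{Background, Preliminaries, and Examples.}\label{sec:back}

\subsection{Notation.}
We write $\gra A$ and $\zer A$ for the graph and the zero set of a mapping $A$. The initial point is $x^0$, and $R:=\operatorname{dist}(x^0,\zer\Phi)$. The letter $C$ denotes positive constants that may change from line to line and depend only on $(\rho/\eta,L_T,\chi)$. In particular, they do not depend on the dimension.

\subsection{Reduction to a monotone equation.}
For each $z$, the mapping $x\mapsto J_{\eta T}(z-\eta Gx)$ is a $\chi$-contraction. Its fixed point $Xz$ is the unique $x$ with $z\in x+\eta\Phi x$. Define $Fz:=(z-Xz)/\eta$. Then
\[
\gra F=\{(x+\eta w,w):(x,w)\in\gra\Phi\},\qquad \zer F=\zer\Phi .
\]
With $\tau:=\eta-\rho>0$, Assumption~\ref{A1} becomes (cf.\ \cite{BMW})
\begin{equation}\label{eq:coco}
\ip{Fy-Fy',y-y'}\ge\tau\norm{Fy-Fy'}^2 .
\end{equation}
Thus $F$ is monotone and $(1/\tau)$-Lipschitz continuous, hence maximally monotone.

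For $\lambda>0$, put $J_\lambda:=(I+\lambda F)^{-1}$ and $F_\lambda:=(I-J_\lambda)/\lambda$. Both $J_\lambda$ and $\lambda F_\lambda$ are defined everywhere and firmly nonexpansive \cite[Chapter~23]{BC}. The pair $(J_\lambda z,F_\lambda z)$ is the unique $(y,w)\in\gra F$ with $y+\lambda w=z$. This gives the resolvent identity
\begin{equation}\label{eq:resid}
F_\lambda z=F_{\sigma\lambda}\big(z-(1-\sigma)\lambda F_\lambda z\big),\qquad 0<\sigma\le1 .
\end{equation}

Our analysis refers to the exact proximal point sequence
\begin{equation}\label{eq:ppm}
\xi_0:=x^0,\qquad \xi_{j+1}:=J_{\lambda_j}\xi_j,\qquad \lambda_j:=2^j\eta,\qquad \Delta_j:=\norm{\xi_{j+1}-\xi_j}.
\end{equation}
Firm nonexpansiveness gives $\sum_j\Delta_j^2\le R^2$. For a maximally monotone operator on $\R^p$ that has a zero, the exact proximal point method with stepsizes bounded away from zero converges to a zero \cite[Theorem~1]{Roc}. Hence $\xi_j\to x^\infty$ for some $x^\infty\in\zer\Phi$.

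\subsection{Examples satisfying Assumption~\ref{A2}.}\label{sub:examples}
\textbf{(a) Monotone $T$.} If $T$ is maximally monotone and $\rho L<1$, take $L_T=1$ and $\eta=(\rho+1/L)/2$. Then $1/\eta\le2L$, and all constants $C$ depend only on $\rho L$.

\smallskip\noindent
\textbf{(b) The setting of \cite{TN}.} Suppose that $J_{\eta T}$ has nonempty values, $\eta>2\rho$, and $\eta L<1/2$. The stepsizes of \cite[Theorem~1]{TN} satisfy both inequalities. Let $v\in Tx$, $v'\in Tx'$, $w:=Gx+v$ and $w':=Gx'+v'$. Expanding the square and using Assumption~\ref{A1} gives the first inequality in
\[
\norm{x-x'}\le\norm{x-x'+\eta(w-w')}\le\norm{(x+\eta v)-(x'+\eta v')}+\eta L\norm{x-x'} .
\]
So Assumption~\ref{A2} holds with $L_T=1/(1-\eta L)$.

\section{The Unbalanced Resolvent Tree Method.}\label{sec:method}

\subsection{The proposed algorithm.}
We fix $\theta:=2^{-6}$ and $s:=\theta^2/16=2^{-16}$. The method also uses an integer $m\ge1$ and a number $M\ge1$. Both depend only on $(\rho/\eta,L_T,\chi)$ and are chosen in Section~\ref{sec:proof}.

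\paragraph{The basic routine.}
For $\lambda\ge\eta$ and an integer $n\ge1$, the routine $\Base(z,\lambda,n)$ estimates $F_\lambda z$. Set $\gamma:=\tau/(6\lambda)$, $u_0:=0$ and $x_{-1}:=z$. For $t=0,\dots,n-1$, compute
\begin{equation}\label{eq:base}
\left\{\begin{aligned}
z_t&:=z-\lambda u_t,\qquad x_{t,0}:=x_{t-1},\\
x_{t,i}&:=J_{\eta T}(z_t-\eta\Gt x_{t,i-1}),\qquad i=1,\dots,m,\\
x_t&:=x_{t,m},\qquad v_t:=(z_t-x_t)/\eta-\Gt x_{t,m-1},\\
u_{t+1}&:=(1-\gamma)u_t+\gamma(\Gt x_t+v_t),
\end{aligned}\right.
\end{equation}
and return $\frac1n\sum_{t<n}u_t$. The third line reuses the oracle answer from the second, so $v_t\in Tx_t$ exactly. Each step makes $m+1$ oracle calls and $m$ resolvent evaluations. We call the pairs $(x_t,v_t)$ the \emph{candidates} of the routine.

\paragraph{The tree routine.}
The routine $\Tree(z,\lambda,N)$ also estimates $F_\lambda z$. We call $\lambda$ its \emph{scale}, the real number $N$ its \emph{budget}, and $\nu:=\eta N/(M\lambda)$ its \emph{credit}. There are three cases.
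\begin{itemize}
\item If $\lambda<\eta/s$, the call is a \emph{fine leaf} and returns $\Base(z,\lambda,\lceil N\rceil)$.
\item If $\lambda\ge\eta/s$ and $\nu<1/\theta$, the call is a \emph{coarse leaf} and also returns $\Base(z,\lambda,\lceil N\rceil)$.
\item Otherwise, let $n\ge0$ be the largest integer with $\theta(1-s)^n\nu\ge1$. Compute
\begin{equation}\label{eq:tree}
\left\{\begin{aligned}
u_0&:=\Tree\big(z,\ \lambda,\ \theta(1-s)^nN\big),\\
u_{t+1}&:=(1-s)u_t+s\,\Tree\big(z-(1-s)\lambda u_t,\ s\lambda,\ \theta s(1-s)^{n-1-t}N\big),\quad 0\le t<n,\\
\hat u&:=\theta u_n+(1-\theta)\,\Tree\big(z-\tfrac12\lambda u_n,\ \tfrac12\lambda,\ (1-\theta)N\big),
\end{aligned}\right.
\end{equation}
and return $\hat u$.
\end{itemize}
Each recursive call in \eqref{eq:tree} is an instance of \eqref{eq:resid}, with $F_\lambda z$ replaced by the current estimate. The budgets of these calls add up to $N$. The coefficient of each call in $\hat u$ equals its share of the budget.

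\paragraph{The proposed method (URT).}
The method runs epochs $j=0,1,2,\dots$. With $\lambda_i=2^i\eta$, epoch $j$ consists of three operations.
\begin{enumerate}
\item Set $\zeta_0:=x^0$ and $\zeta_{i+1}:=\zeta_i-\lambda_i\,\Base\big(\zeta_i,\lambda_i,\lceil2^{(i+j)/2}\rceil\big)$ for $0\le i<j$.
\item Run $\Tree(\zeta_j,\lambda_j,256M2^j)$.
\item Using fresh randomness, draw a fine leaf of this tree with probability proportional to its budget. Draw one of its candidates uniformly. This pair is the output of the epoch.
\end{enumerate}
Lemma~\ref{le:shape} shows that fine leaves exist. Let $k_0\le C$ be the number of oracle calls in epoch~$0$. For $k\ge k_0$, let $(x^k,v^k)$ be the output of the last epoch completed within the first $k$ calls. Thus \emph{$k$ counts all oracle calls}, including those in the inner loops.

\subsection{Main result 1: Convergence properties of URT.}

\begin{theorem}\label{th:main}
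Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Let $(x^k,v^k)$ be generated by URT, and put $\Sc_K:=\sum_{k=1}^Kk\delta_k^2$. Then $v^k\in Tx^k$, and the following statements hold.
\begin{itemize}
\item[$\mathrm{(a)}$] \textbf{(No error accumulation)} There are numbers $R_k\in[0,R]$, independent of the errors, such that $R_k\to0$ and, for all $k\ge k_0$,
\begin{equation}\label{eq:main}
\E\norm{Gx^k+v^k}^2\le C\Big(\frac{R_k^2}{\eta^2k^2}+\frac1k\sum_{k/C\le i\le k}\delta_i^2\Big).
\end{equation}
\item[$\mathrm{(b)}$] \textbf{(Summability bound)} For all $K\ge k_0$,
\[
\sum_{k=k_0}^Kk\,\E\norm{Gx^k+v^k}^2\le C\big(R^2/\eta^2+\Sc_K\big).
\]
\item[$\mathrm{(c)}$] \textbf{(Rates in expectation)} We have $\E\norm{Gx^k+v^k}^2\le C(R^2/\eta^2+\Sc_k)/k^2$. Moreover, $\E\norm{Gx^k+v^k}^2$ is $O(1/k^2)$ if $\delta_k=O(1/k)$. It is $o(1/k^2)$ if $\delta_k=o(1/k)$ or $\Sc_\infty<\infty$.
\item[$\mathrm{(d)}$] \textbf{(Almost sure convergence)} If $\Sc_\infty<\infty$, then almost surely
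\[
\sum_{k\ge k_0}k\norm{Gx^k+v^k}^2<\infty,\qquad k^2\norm{Gx^k+v^k}^2\to0,\qquad x^k\to x^\infty,
\]
where $x^\infty\in\zer\Phi$ is the deterministic limit of \eqref{eq:ppm}.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\subsection{Oracle complexity under persistent errors.}

\begin{corollary}\label{co:bounded}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[$\mathrm{(a)}$] There is $C$ such that, for every $\epsilon>0$, errors with $\delta_k\le\epsilon/C$ for all $k$ give $\E\norm{Gx^k+v^k}^2\le\epsilon^2$ for all $k\ge C(1+R/(\eta\epsilon))$.
\item[$\mathrm{(b)}$] Suppose that $\norm{e^k}\le\delta$ for all $k$. In each epoch, output the fine-leaf candidate with the smallest observed residual $\norm{\Gt x_t+v_t}$. This deterministic method satisfies, for $k\ge k_0$,
\[
\norm{Gx^k+v^k}\le C\Big(\frac{R}{\eta k}+\delta\Big).
\]
\end{itemize}
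\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:main}. For (b), fix the realized errors. The queries do not depend on how the outputs are selected, so \eqref{eq:main} shows that some fine-leaf candidate of the last completed epoch has residual at most $C(R/(\eta k)+\delta)$. Observed and true residuals differ by at most $\delta$. The selected candidate is therefore worse by at most $2\delta$.
\end{proof}

For comparison, certifying residual $\epsilon$ through \eqref{eq:old} at a constant error level requires $\delta=O(\epsilon^{3/2})$.

\begin{remark}[Scope]
Theorem~\ref{th:main} weakens the error requirement of \cite[Theorems~1 and 2]{TN} and enlarges their range of $\rho L$. In exchange, URT is not a single-loop method, and its constants are very large, so we make no claim about practical performance. URT does not exploit unbiasedness. It does not improve the sample complexities in \cite{CL,JLZ,LK} or the control-variate results in \cite{TN}.
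\end{remark}

\section{Main Result 2: Optimality of the Error Conditions.}\label{sec:lower}
An elementary one-dimensional construction matches the error term in \eqref{eq:main}.

\begin{theorem}\label{th:lower}
Let $\{\delta_k\}$ be positive and nonincreasing. Consider the instances $p=1$, $T=0$, $x^0=0$ and $Gx=L(x-x^\star)$ with $x^\star\in[0,\delta_1/L)$, equipped with deterministic errors $|e^k|\le\delta_k$. Let $x^k$ be the output of any method, possibly randomized, after $k$ calls. Then:
\begin{itemize}
\item[$\mathrm{(a)}$] For each $k$, some instance has $\E|Gx^k|^2\ge\delta_k^2/128$.
\item[$\mathrm{(b)}$] Some instance has $\limsup_kk^2\,\E|Gx^k|^2\ge\frac1{128}\limsup_kk^2\delta_k^2$.
\item[$\mathrm{(c)}$] If $\sum_kk\delta_k^2=\infty$, then some instance has $\sum_kk\,\E|Gx^k|^2=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $I_k$ be the half-open dyadic subinterval of $[0,\delta_1/L)$ that contains $x^\star$ and has length in $(\delta_k/(2L),\delta_k/L]$. The $k$-th call at $x$ returns $L(x-\min I_k)$, so $|e^k|\le\delta_k$. Let $h_k(x^\star)$ be the probability, over the randomness of the method, that $|Gx^k|\ge\delta_k/8$. Then
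\[
\E|Gx^k|^2\ge h_k(x^\star)\,\delta_k^2/64 .
\]

Now draw $x^\star$ uniformly. The intervals are nested, so $x^k$ depends on $x^\star$ only through $I_k$. Given $I_k$ and the randomness of the method, $x^\star$ is uniform on $I_k$. Hence $|x^k-x^\star|\ge|I_k|/4$ with probability at least $1/2$, and the mean of $h_k$ is at least $1/2$. This proves (a).

If functions $Y_i(x^\star)\in[0,1]$ all have mean at least $1/2$, then the reverse Fatou lemma gives an $x^\star$ with $\limsup_iY_i(x^\star)\ge1/2$. For (b), apply this to $Y_i=h_{k_i}$, where $k_i\to\infty$ and $k_i\delta_{k_i}\to\limsup_kk\delta_k$. For (c), apply it to $Y_i=\sum_{k\le i}k\delta_k^2h_k\big/\sum_{k\le i}k\delta_k^2$.
\end{proof}

\begin{corollary}\label{co:sharp}
Fix $L$ and $\rho$ with $\rho L<1$. Consider all instances of \eqref{GE}, in all dimensions, that satisfy Assumption~\ref{A1} with $T$ maximally monotone.
\begin{itemize}
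\item[$\mathrm{(a)}$] Let $\{\delta_k\}$ be positive nonincreasing tolerances, and allow all errors with $\E\norm{e^k}^2\le\delta_k^2$. Each property on the left can be guaranteed by some method if and only if the condition on the right holds:
\[
\begin{array}{lcl}
\E\norm{Gx^k+v^k}^2=O(1/k^2) &\quad\Longleftrightarrow\quad& \delta_k=O(1/k),\\[2pt]
\E\norm{Gx^k+v^k}^2=o(1/k^2) &\Longleftrightarrow& \delta_k=o(1/k),\\[2pt]
\sum_kk\,\E\norm{Gx^k+v^k}^2<\infty &\Longleftrightarrow& \sum_kk\delta_k^2<\infty .
\end{array}
\]
\item[$\mathrm{(b)}$] For initial distance at most $R$ and errors $\norm{e^k}\le\delta\le LR$, the minimax residual of deterministic methods after $k\ge k_0$ calls is $\Theta(LR/k+\delta)$. The constants depend only on $\rho L$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines Theorem~\ref{th:main}(b,c) with Theorem~\ref{th:lower}(b,c). In (b), the upper bound is Corollary~\ref{co:bounded}(b), and the lower bound $\Omega(\delta)$ is Theorem~\ref{th:lower}(a). The remaining lower bound is known \cite{YR}: for every deterministic method making $k$ exact calls, there is, in sufficiently high dimension, a monotone $L$-Lipschitz affine $G$ with a zero within distance $R$ of $x^0$ on which the residual is $\Omega(LR/k)$.
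\end{proof}

\section{The Detailed Proof of Theorem~\ref{th:main}.}\label{sec:proof}

\subsection{Key technical lemmas.}
All four lemmas hold for every realization of the errors. The first concerns the basic routine and fixes $m$.

\begin{lemma}\label{le:base}
There are $m$ and $C_0$, depending only on $(\rho/\eta,L_T,\chi)$, with the following property. Let $\lambda\ge\eta$, let $\hat u=\Base(z,\lambda,n)$, and let $\Ec$ be the sum of the squared norms of the errors in this call. Then
\begin{align}
\norm{\hat u-F_\lambda z}^2&\le C_0\Big(\frac{\lambda}{\eta n}\norm{F_\lambda z}^2+\frac{\Ec}{n}\Big),\label{eq:base1}\\
\frac1n\sum_{t<n}\Big(\norm{Gx_t+v_t}^2+\frac{\norm{x_t-z}^2}{\lambda^2}\Big)&\le C_0\frac{\lambda^2}{\eta^2}\Big(\norm{F_\lambda z}^2+\frac{\Ec}{n}\Big).\label{eq:base2}
\end{align}
\end{lemma}

We will use \eqref{eq:base2} only at fine leaves, where $\lambda/\eta$ is bounded.

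Now consider a call $\Tree(z,\lambda,N)$ with $\lambda\ge\eta$ and credit $256$. Its recursive calls are the nodes of a tree, with root $o$, set of leaves $\Lc$, and set of internal nodes $\Ic$. A node $\alpha$ has input $(z_\alpha,\lambda_\alpha,N_\alpha)$, credit $\nu_\alpha$, output $\hat u_\alpha$, and \emph{mass} $\mu_\alpha:=N_\alpha/N$.

Label the children of an internal node $\alpha$ by $*,0,\dots,n-1,H$, in the order of \eqref{eq:tree}. Child $i$ has budget $\pi_iN_\alpha$ and scale $\sigma_i\lambda_\alpha$, where
\begin{equation}\label{eq:shares}
(\pi_*,\sigma_*)=\big(\theta(1-s)^n,1\big),\qquad(\pi_t,\sigma_t)=\big(\theta s(1-s)^{n-1-t},s\big),\qquad(\pi_H,\sigma_H)=\big(1-\theta,\tfrac12\big).
\end{equation}
We have $\sum_i\pi_i=1$ and $\hat u_\alpha=\sum_i\pi_i\hat u_i$.

\begin{lemma}\label{le:shape}
The tree is finite, and its shape does not depend on $z$ or on the errors. Every node has $\lambda_\alpha\ge\eta$ and $\nu_\alpha\ge1$. The number of oracle calls lies between $N$ and $2(m+1)N$. The fine leaves have total mass at least $1/2$.
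\end{lemma}

\subsection{The Lyapunov function on the tree.}
We attach to each node a probability measure $P_\alpha$ on $\gra F$. It is used only in the analysis. For a leaf, $P_\alpha$ is the point mass at $(J_{\lambda_\alpha}z_\alpha,F_{\lambda_\alpha}z_\alpha)$. For an internal node, $P_\alpha:=\sum_i\pi_iP_i$. Let $(\bar y_\alpha,\bar w_\alpha)$ be the mean of $P_\alpha$, and put
\[
\kappa_\alpha:=\int\ip{w-\bar w_\alpha,y-\bar y_\alpha}\,dP_\alpha=\frac12\iint\ip{w-w',y-y'}\,dP_\alpha\,dP_\alpha\ge0 .
\]
For every $(y^\circ,w^\circ)\in\gra F$, monotonicity also gives
\begin{equation}\label{eq:transport}
\ip{\bar w_\alpha-w^\circ,\bar y_\alpha-y^\circ}+\kappa_\alpha=\int\ip{w-w^\circ,y-y^\circ}\,dP_\alpha\ge0 .
\end{equation}
Define the \emph{error} $c_\alpha$ and the \emph{Lyapunov function} $q_\alpha$ of a node by
\begin{equation}\label{eq:q}
c_\alpha:=\hat u_\alpha-\bar w_\alpha,\qquad q_\alpha:=\Big\Vert\hat u_\alpha+\frac{\bar y_\alpha-z_\alpha}{\lambda_\alpha}\Big\Vert^2+\frac{2\kappa_\alpha}{\lambda_\alpha}.
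\end{equation}
The number $q_\alpha$ measures how well the node solves its resolvent equation for the shifted operator $F+c_\alpha$. At a leaf, $q_\alpha=\norm{c_\alpha}^2$. At an internal node, $c_\alpha=\sum_i\pi_ic_i$, and we set
\[
V_\alpha:=\sum_i\pi_i\norm{c_i-c_\alpha}^2,\qquad W_\alpha:=\sum_i\pi_i\Big(\norm{\bar w_i-\bar w_\alpha}^2+\frac{\norm{\bar y_i-\bar y_\alpha}^2}{\lambda_\alpha^2}\Big).
\]
The next lemma is the central estimate. Its bounds involve the variance $V_\alpha$ and not the size of $c_\alpha$.

\begin{lemma}\label{le:node}
There is an absolute constant $C_1$ such that every internal node satisfies
\begin{align}
q_\alpha&\le\Big(1-\frac\theta2\Big)\sum_i\pi_iq_i+\frac{10}{\theta^2}\big(V_\alpha+\pi_*q_*\big),\label{eq:node1}\\
W_\alpha&\le C_1\Big(V_\alpha+\sum_i\pi_iq_i\Big).\label{eq:node2}
\end{align}
\end{lemma}

Summing over the nodes gives a bound that does not depend on the depth of the tree.

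\begin{lemma}\label{le:tree}
Let $\Dc:=\sum_{\alpha\in\Lc}\mu_\alpha\norm{c_\alpha}^2$. There is an absolute constant $C_2$ such that
\[
\sum_{\alpha\in\Lc}\mu_\alpha\Big(\norm{\bar w_\alpha-F_\lambda z}^2+\frac{\norm{\bar y_\alpha-J_\lambda z}^2}{\lambda^2}\Big)\le C_2\Dc .
\]
\end{lemma}

We now fix $M:=\max\{1,4C_0C_2\}$. This is legitimate because $C_0$ and $C_2$ do not depend on $M$.

\subsection{The proof of Theorem~\ref{th:main}.}
The proof has four steps. We write $\E'$ for the expectation over the two random draws that end an epoch, with everything before them held fixed.

\step{1}{The output of one tree}
Consider the tree above. Let $\Ec_\alpha$ be the sum of the squared norms of the errors in leaf $\alpha$, and put $\Ec:=\sum_{\Lc}\Ec_\alpha$ and $\mathcal W:=\sum_{\Lc}\mu_\alpha\norm{\bar w_\alpha}^2$. At a leaf we have
\[
\bar w_\alpha=F_{\lambda_\alpha}z_\alpha,\qquad \frac{\lambda_\alpha}{\eta N_\alpha}=\frac1{M\nu_\alpha}\le\frac1M,\qquad\frac{\mu_\alpha}{N_\alpha}=\frac1N .
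\]
Therefore \eqref{eq:base1} and Lemma~\ref{le:tree} give
\[
\Dc\le C_0\Big(\frac{\mathcal W}{M}+\frac{\Ec}{N}\Big),\qquad\mathcal W\le2\norm{F_\lambda z}^2+2C_2\Dc .
\]
Since $2C_0C_2/M\le1/2$, it follows that
\begin{equation}\label{eq:WD}
\mathcal W+\Dc\le C\big(\norm{F_\lambda z}^2+\Ec/N\big).
\end{equation}

Let $(x,v)$ be the sampled candidate. By Lemma~\ref{le:shape}, a fine leaf $\alpha$ is drawn with probability at most $2\mu_\alpha$. Such a leaf has $\lambda_\alpha/\eta<1/s$ and $\lambda_\alpha\le\lambda$. By \eqref{eq:base2}, the average of $\norm{Gx+v}^2+\norm{x-z_\alpha}^2/\lambda^2$ over its candidates is thus at most $C(\norm{\bar w_\alpha}^2+\Ec_\alpha/N_\alpha)$. Moreover,
\[
z_\alpha-z=\lambda_\alpha\bar w_\alpha+(\bar y_\alpha-J_\lambda z)-\lambda F_\lambda z .
\]
Summing over the fine leaves and using Lemma~\ref{le:tree} and \eqref{eq:WD}, we obtain
\begin{equation}\label{eq:onetree}
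\E'\Big[\norm{Gx+v}^2+\frac{\norm{x-z}^2}{\lambda^2}\Big]\le C\Big(\norm{F_\lambda z}^2+\frac{\Ec}{N}\Big).
\end{equation}

\step{2}{The output of one epoch}
Fix an epoch $j$, and let $\Ec^{[j]}$ be the sum of the squared norms of all its errors. Put $r_i:=\norm{\zeta_i-\xi_i}$, so that $r_0=0$. Since $\lambda_iF_{\lambda_i}$ is nonexpansive,
\begin{equation}\label{eq:start}
\lambda_i\norm{F_{\lambda_i}\zeta_i}\le\Delta_i+r_i .
\end{equation}
Nonexpansiveness of $J_{\lambda_i}$, together with \eqref{eq:base1} and \eqref{eq:start}, gives for $i<j$
\[
r_{i+1}\le r_i+C2^{(i-j)/4}(\Delta_i+r_i)+C\eta\,2^{(3i-j)/4}\sqrt{\Ec^{[j]}} .
\]
The product $\prod_{i<j}(1+C2^{(i-j)/4})$ is bounded uniformly in $j$. Unrolling the recursion yields
\begin{equation}\label{eq:rj}
\Delta_j+r_j\le C\Big(A_j+\eta\,2^{j/2}\sqrt{\Ec^{[j]}}\Big),\qquad A_j:=\sum_{i\le j}2^{(i-j)/4}\Delta_i .
\end{equation}
Recall that $\sum_i\Delta_i^2\le R^2$. The Cauchy--Schwarz inequality gives $A_j\le2R$, and Young's convolution inequality gives $\sum_jA_j^2\le CR^2$.

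Let $(x^{[j]},v^{[j]})$ be the output of the epoch, and put $w^{[j]}:=Gx^{[j]}+v^{[j]}$. Apply \eqref{eq:onetree} with $(z,\lambda,N)=(\zeta_j,2^j\eta,256M2^j)$, multiply by $\lambda_j^2$, and use \eqref{eq:start} and \eqref{eq:rj}. Taking full expectations, we get
\begin{equation}\label{eq:epoch}
\E\Big[4^j\eta^2\norm{w^{[j]}}^2+\norm{x^{[j]}-\xi_j}^2\Big]\le C\Big(A_j^2+\eta^2\,2^j\,\E\,\Ec^{[j]}\Big).
\end{equation}

\step{3}{The statements in expectation}
Epoch $j$ makes a deterministic number of calls. This number lies between $2^j$ and $C2^j$, by Lemma~\ref{le:shape} and the bound $\sum_{i<j}\lceil2^{(i+j)/2}\rceil\le C2^j$. Let $k_j$ be the index of the last call of epoch $j$, with $k_{-1}:=0$. Every call of epoch $j$ then has index at least $2^j$, so
\begin{equation}\label{eq:count}
\E\,\Ec^{[j]}=\sum_{k_{j-1}<i\le k_j}\delta_i^2,\qquad 2^j\,\E\,\Ec^{[j]}\le\sum_{k_{j-1}<i\le k_j}i\,\delta_i^2 .
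\end{equation}
The output of epoch $j$ is $(x^k,v^k)$ for $k_j\le k<k_{j+1}$, and these $k$ satisfy $2^j\le k\le C2^j$.

Dividing \eqref{eq:epoch} by $4^j\eta^2$ now proves (a), with $R_k:=A_j/2$. Next, $\sum_{k_j\le k<k_{j+1}}k\le C4^j$. Summing \eqref{eq:epoch} over the $j$ with $k_j\le K$ and using \eqref{eq:count} proves (b). Finally, (c) follows from (a), because $R_k\to0$ and
\[
\frac1k\sum_{k/C\le i\le k}\delta_i^2\le\frac{C}{k^2}\sum_{k/C\le i\le k}i\,\delta_i^2 .
\]

\step{4}{Almost sure convergence}
If $\Sc_\infty<\infty$, then \eqref{eq:count} shows that the right-hand side of \eqref{eq:epoch} is summable in $j$. Hence, almost surely,
\[
\sum_j\Big(4^j\eta^2\norm{w^{[j]}}^2+\norm{x^{[j]}-\xi_j}^2\Big)<\infty .
\]
The index relations of Step~3 turn this into the first two claims of (d). The third follows because $\xi_j\to x^\infty$. \qed

\appendix
\section{The Proofs of Lemmas~\ref{le:base} and \ref{le:shape}.}

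\subsection{The proof of Lemma~\ref{le:base}.}
In this proof the constants $C$ do not depend on $m$. Put
\[
\bar u:=F_\lambda z,\qquad w_t:=Gx_t+v_t,\qquad a_t:=u_t-\bar u,\qquad f_t:=w_t-\bar u .
\]
Let $\bar e_t$ be the largest norm of an error in step $t$, so that $\sum_t\bar e_t^2\le\Ec$. Note that $\gamma\le1/6$. Set $\iota:=2\chi^{m-1}$, and assume that $m$ is large enough for $\iota\le1/2$.

\step{1}{The inner loop}
Let $b_t:=\norm{x_{t-1}-Xz_t}$. The inner loop is a perturbed $\chi$-contraction with fixed point $Xz_t$. Hence
\[
\norm{x_{t,i}-Xz_t}\le\chi^ib_t+\frac{L_T\eta\,\bar e_t}{1-\chi}.
\]
Define $d_t:=x_t+\eta w_t-z_t=\eta(Gx_{t,m}-\Gt x_{t,m-1})$. Since $\eta L<1$, we get $\norm{d_t}\le\iota b_t+C\eta\bar e_t$.

The mapping $X=I-\eta F$ is $(1+\eta/\tau)$-Lipschitz continuous. Also, $\norm{z_{t+1}-z_t}\le\lambda\gamma(\norm{f_t}+\norm{a_t}+\bar e_t)$ and $\lambda\gamma\le\eta$. Therefore
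\[
b_{t+1}\le\tfrac12b_t+C\eta\big(\norm{f_t}+\norm{a_t}+\bar e_t\big).
\]
Since $\bar u=F(z-\lambda\bar u)$, we have $b_0=\eta\norm{Fz}\le\eta(1+\lambda/\tau)\norm{\bar u}\le\eta\norm{\bar u}/\gamma$. Taking $\ell^2$ norms over $t<n$ in these estimates gives
\begin{equation}\label{eq:dsum}
\sum_{t<n}\norm{d_t}^2\le C\eta^2\Big[\iota^2\Big(\frac{\norm{\bar u}^2}{\gamma^2}+\sum_{t<n}\big(\norm{f_t}^2+\norm{a_t}^2\big)\Big)+\Ec\Big].
\end{equation}

\step{2}{The outer loop}
Both $(z_t+d_t,w_t)$ and $(z-\lambda\bar u,\bar u)$ lie in $\gra F$. So \eqref{eq:coco} gives $\ip{f_t,d_t-\lambda a_t}\ge\tau\norm{f_t}^2$. By Young's inequality and $\tau/\lambda=6\gamma$,
\[
2\gamma\ip{f_t,a_t}\le-6\gamma^2\norm{f_t}^2+\frac{6\gamma^2}{\tau^2}\norm{d_t}^2 .
\]
We have $a_{t+1}=a_t+\gamma(f_t+e-a_t)$ for some $e$ with $\norm e\le\bar e_t$. Hence
\begin{align*}
\norm{a_{t+1}}^2-\norm{a_t}^2&\le2\gamma\ip{f_t,a_t}-\gamma\norm{a_t}^2+\gamma\bar e_t^2+3\gamma^2\big(\norm{f_t}^2+\bar e_t^2+\norm{a_t}^2\big)\\
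&\le-3\gamma^2\norm{f_t}^2-\frac\gamma2\norm{a_t}^2+\frac{3\gamma}2\bar e_t^2+\frac{6\gamma^2}{\tau^2}\norm{d_t}^2 .
\end{align*}
Sum over $t<n$, divide by $\gamma$, and insert $a_0=-\bar u$ and \eqref{eq:dsum}. The result is
\[
\sum_{t<n}\Big(3\gamma\norm{f_t}^2+\frac12\norm{a_t}^2\Big)\le C\Big(\frac{\norm{\bar u}^2}{\gamma}+\Ec\Big)+C\iota^2\gamma\sum_{t<n}\big(\norm{f_t}^2+\norm{a_t}^2\big).
\]
Fix $m$ so large that $C\iota^2\le1$ in the last term. Since $\gamma\le1/6$, that term can be absorbed, and
\begin{equation}\label{eq:basefinal}
\sum_{t<n}\big(\gamma\norm{f_t}^2+\norm{a_t}^2\big)\le C\Big(\frac{\norm{\bar u}^2}{\gamma}+\Ec\Big).
\end{equation}
Because $1/\gamma\le C\lambda/\eta$, Jensen's inequality and \eqref{eq:basefinal} give \eqref{eq:base1}. For \eqref{eq:base2}, write $w_t=\bar u+f_t$ and $x_t-z=d_t-\lambda(\bar u+a_t)-\eta w_t$, and use \eqref{eq:dsum}, \eqref{eq:basefinal} and $\lambda\ge\eta$. \qed

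\subsection{The proof of Lemma~\ref{le:shape}.}
The branching depends only on scales and budgets. Child $i$ of an internal node $\alpha$ has credit $\nu_\alpha\pi_i/\sigma_i$. This is at least $1$, by \eqref{eq:shares} and the choice of $n$. The scale of the child is at least $s\lambda_\alpha\ge\eta$.

By the maximality of $n$, the child $*$ has credit below $1/(1-s)<1/\theta$, so \emph{it is a leaf}. Every other child has at most half the scale of its parent. Hence the tree is finite.

The leaf budgets add up to $N$, and each is at least $M\ge1$. So $N_\alpha\le\lceil N_\alpha\rceil\le2N_\alpha$, which gives the bounds on the number of calls.

For the last claim, note that $s/(1-\sqrt{1-s})=1+\sqrt{1-s}\le2$. Therefore
\[
\sum_i\sqrt{\pi_i\sigma_i}=\sqrt{\frac{1-\theta}2}+\sqrt\theta\Big[(1-s)^{n/2}+s\sum_{l<n}(1-s)^{l/2}\Big]\le\frac1{\sqrt2}+2\sqrt\theta<1 .
\]
This says that $\sum_i\mu_i\nu_i^{-1/2}\le\mu_\alpha\nu_\alpha^{-1/2}$ at each internal node. By induction,
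\[
\sum_{\alpha\in\Lc}\mu_\alpha\nu_\alpha^{-1/2}\le256^{-1/2}=\frac1{16}.
\]
A coarse leaf has $\nu_\alpha^{-1/2}>\sqrt\theta=1/8$. The coarse leaves thus have total mass at most $1/2$. \qed

\section{The Proofs of Lemmas~\ref{le:node} and \ref{le:tree}.}

\subsection{The proof of Lemma~\ref{le:node}.}
In this proof, $z$, $\lambda$ and $c$ stand for $z_\alpha$, $\lambda_\alpha$ and $c_\alpha$.

\step{1}{A common reference point}
Let $(y^\circ,w^\circ)\in\gra F$ be the point with $y^\circ+\lambda w^\circ=z-\lambda c$. Put $u^\circ:=w^\circ+c$, so that $z=y^\circ+\lambda u^\circ$. For the vectors $u_t$ in \eqref{eq:tree}, let $a_t:=u_t-u^\circ$. For each child $i$, define
\[
f_i:=\bar w_i-w^\circ,\quad d_i:=\frac{\bar y_i-y^\circ}{\lambda},\quad g_i:=c_i-c,\quad\Gamma_i:=\frac2\lambda\int\ip{w-w^\circ,y-y^\circ}\,dP_i\ge0 .
\]
Then $\hat u_i-u^\circ=f_i+g_i$, and \eqref{eq:transport} gives $2\kappa_i/\lambda=\Gamma_i-2\ip{f_i,d_i}$.

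Let $f$, $d$ and $\Gamma$ be the $\pi$-averages of $f_i$, $d_i$ and $\Gamma_i$. At the parent we have $\hat u_\alpha+(\bar y_\alpha-z)/\lambda=f+d$ and $2\kappa_\alpha/\lambda=\Gamma-2\ip{f,d}$. Hence
\begin{equation}\label{eq:qparent}
q_\alpha=\norm f^2+\norm d^2+\Gamma .
\end{equation}

Next, set
\[
h_*:=g_*,\qquad h_t:=g_t+\frac{1-s}{s}\,a_t,\qquad h_H:=g_H+a_n .
\]
By \eqref{eq:tree}, the input of child $i$ is $z_i=y^\circ+\sigma_i\lambda(u^\circ+g_i-h_i)$. Substituting this into \eqref{eq:q} gives
\begin{equation}\label{eq:qchild}
q_i=\Big\Vert f_i+\frac{d_i}{\sigma_i}+h_i\Big\Vert^2+\frac{2\kappa_i}{\sigma_i\lambda}.
\end{equation}
We draw two consequences. Since $\kappa_i\ge0$, the triangle inequality gives
\begin{equation}\label{eq:one}
\norm{f_i}^2+\frac{\norm{d_i}^2}{\sigma_i^2}+\frac{\Gamma_i}{\sigma_i}=\Big\Vert f_i+\frac{d_i}{\sigma_i}\Big\Vert^2+\frac{2\kappa_i}{\sigma_i\lambda}\le\big(\sqrt{q_i}+\norm{h_i}\big)^2 .
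\end{equation}
Expanding \eqref{eq:qchild} instead gives $q_i=\norm{f_i}^2+2\ip{f_i,h_i}+\norm{d_i/\sigma_i+h_i}^2+\Gamma_i/\sigma_i$. Therefore
\begin{equation}\label{eq:two}
\norm{f_i+h_i}^2+\frac{\Gamma_i}{\sigma_i}\le q_i+\norm{h_i}^2 .
\end{equation}

\step{2}{The children other than $H$}
Let $\Mc:=\{*,0,\dots,n-1\}$, and put $\omega_i:=\pi_i/\theta$ for $i\in\Mc$. Then $\sum_{\Mc}\omega_i=1$ and $u_n=\sum_{\Mc}\omega_i\hat u_i$. Define
\[
B:=\sum_{i\in\Mc}\omega_i\big(\norm{g_i}^2+\sigma_iq_i\big).
\]
Since $a_0=f_*+g_*$, inequality \eqref{eq:two} gives
\[
\norm{a_0}^2+\Gamma_*\le q_*+\norm{g_*}^2 .
\]
For $0\le t<n$, we have $s(f_t+h_t)=a_{t+1}$ and $sh_t=(1-s)a_t+sg_t$. Multiplying \eqref{eq:two} by $s^2$ yields
\[
\norm{a_{t+1}}^2+s\Gamma_t\le s^2q_t+(1-s)\norm{a_t}^2+s\norm{g_t}^2-s(1-s)\norm{a_t-g_t}^2 .
\]
Multiply this by $(1-s)^{n-1-t}$, sum over $t$, and add $(1-s)^n$ times the inequality for $a_0$. The terms $\norm{a_t}^2$ telescope. Since $1-s\ge1/2$, we obtain
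\begin{equation}\label{eq:minor1}
\norm{a_n}^2+\sum_{\Mc}\omega_i\Gamma_i+\frac12\sum_{t<n}\omega_t\norm{a_t-g_t}^2\le B .
\end{equation}

Now $\sigma_*h_*=g_*$ and $\sigma_th_t=g_t+(1-s)(a_t-g_t)$. So \eqref{eq:minor1} implies $\sum_{\Mc}\omega_i\norm{\sigma_ih_i}^2\le2B+4B=6B$. Multiplying \eqref{eq:one} by $\omega_i\sigma_i^2$ and summing, we get
\begin{equation}\label{eq:minor2}
\sum_{\Mc}\omega_i\big(\sigma_i^2\norm{f_i}^2+\norm{d_i}^2\big)\le2B+12B=14B .
\end{equation}
Let $f_{\Mc}$, $d_{\Mc}$ and $\Gamma_{\Mc}$ be the $\omega$-averages over $\Mc$. Since $f_{\Mc}=a_n-\sum_{\Mc}\omega_ig_i$, the bounds \eqref{eq:minor1} and \eqref{eq:minor2} give
\begin{equation}\label{eq:minor3}
\norm{f_{\Mc}}^2\le4B,\qquad\norm{d_{\Mc}}^2\le14B,\qquad\Gamma_{\Mc}\le B .
\end{equation}

\step{3}{The child $H$}
By \eqref{eq:one} with $\sigma_H=1/2$, and by \eqref{eq:minor1},
\begin{equation}\label{eq:major}
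Z:=\big(\norm{f_H}^2+4\norm{d_H}^2+2\Gamma_H\big)^{1/2}\le\sqrt{q_H}+\norm{g_H}+\sqrt B .
\end{equation}
According to \eqref{eq:qparent}, $\sqrt{q_\alpha}$ is the Euclidean norm of the sum
\[
\Big((1-\theta)f_H,\ (1-\theta)d_H,\ \sqrt{(1-\theta)\Gamma_H},\ 0\Big)+\Big(\theta f_{\Mc},\ \theta d_{\Mc},\ 0,\ \sqrt{\theta\Gamma_{\Mc}}\Big).
\]
The first vector has norm at most $(1-\theta)Z$, because $1-\theta\le2(1-\theta)^2$. By \eqref{eq:minor3}, the second has norm at most $\sqrt{(18\theta^2+\theta)B}\le\sqrt B$. Thus
\[
\sqrt{q_\alpha}\le(1-\theta)\sqrt{q_H}+\norm{g_H}+2\sqrt B .
\]
We square this using $(a+b)^2\le a^2/(1-\theta/2)+2b^2/\theta$. Since $1-\theta\le(1-\theta/2)^2$ and $(\norm{g_H}+2\sqrt B)^2\le5(\norm{g_H}^2+B)$, we get
\[
q_\alpha\le\Big(1-\frac\theta2\Big)\pi_Hq_H+\frac{10}{\theta}\big(\norm{g_H}^2+B\big).
\]
The definition of $B$ and the inequality $\pi_H\ge\theta$ give
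\begin{equation}\label{eq:B}
\norm{g_H}^2+B\le\frac1\theta\Big(V_\alpha+\pi_*q_*+s\sum_{t<n}\pi_tq_t\Big).
\end{equation}
As $10s/\theta^2=5/8\le1-\theta/2$, the last two displays prove \eqref{eq:node1}.

Finally, a variance is at most the second moment about any point. Using \eqref{eq:minor2}, we find
\[
W_\alpha\le\sum_i\pi_i\big(\norm{f_i}^2+\norm{d_i}^2\big)\le\frac{14\theta B}{s^2}+Z^2 .
\]
Together with \eqref{eq:major}, \eqref{eq:B} and $\pi_H\ge1/2$, this proves \eqref{eq:node2}. \qed

\subsection{The proof of Lemma~\ref{le:tree}.}
In this proof the constants $C$ are absolute. If the root is a leaf, the left-hand side vanishes, so assume that $o\in\Ic$.

Suppose that vectors $\psi_\alpha$ satisfy $\psi_\alpha=\sum_i\pi_i\psi_i$ at every internal node. Summing the bias--variance identity over these nodes gives
\begin{equation}\label{eq:pyth}
\sum_{\alpha\in\Lc}\mu_\alpha\norm{\psi_\alpha}^2=\norm{\psi_o}^2+\sum_{\alpha\in\Ic}\mu_\alpha\sum_i\pi_i\norm{\psi_i-\psi_\alpha}^2 .
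\end{equation}
The choice $\psi_\alpha=c_\alpha$ yields $\norm{c_o}^2+\sum_{\Ic}\mu_\alpha V_\alpha=\Dc$.

Let $\mathcal Q:=\sum_{\Ic}\mu_\alpha q_\alpha$. Each node has at most one parent, each child labeled $*$ is a leaf, and $q_\alpha=\norm{c_\alpha}^2$ at the leaves. Therefore
\[
\sum_{\alpha\in\Ic}\mu_\alpha\sum_i\pi_iq_i\le\mathcal Q+\Dc,\qquad\sum_{\alpha\in\Ic}\mu_\alpha\pi_*q_*\le\Dc .
\]
Multiplying \eqref{eq:node1} by $\mu_\alpha$ and summing over $\Ic$ gives
\[
\mathcal Q\le\Big(1-\frac\theta2\Big)(\mathcal Q+\Dc)+\frac{20}{\theta^2}\Dc .
\]
Hence $\mathcal Q\le C\Dc$. Summing \eqref{eq:node2} in the same way gives $\sum_{\Ic}\mu_\alpha W_\alpha\le C\Dc$.

Now take $\psi_\alpha:=\big(\bar w_\alpha-F_\lambda z,\ (\bar y_\alpha-J_\lambda z)/\lambda\big)$. Since $\lambda_\alpha\le\lambda$, the last sum in \eqref{eq:pyth} is at most $\sum_{\Ic}\mu_\alpha W_\alpha\le C\Dc$. For the root term, apply \eqref{eq:transport} at the point $(J_\lambda z,F_\lambda z)$:
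\[
\norm{\psi_o}^2\le\Big\Vert\bar w_o+\frac{\bar y_o-z}{\lambda}\Big\Vert^2+\frac{2\kappa_o}{\lambda}\le\big(\sqrt{q_o}+\norm{c_o}\big)^2\le2\mathcal Q+2\Dc\le C\Dc .
\]
Inserting both bounds into \eqref{eq:pyth} proves the lemma. \qed

\end{document}
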